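# DECIDING WHETHER LOCAL BACKGROUND KNOWLEDGE IMPROVES IDENTIFIABILITY FOR A GIVEN GAUSSIAN DISTRIBUTION IS Σ₂ᵖ-COMPLETE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Background knowledge improves the identifiability of a causal effect when it strictly shrinks the set of possible effects. For knowledge about edges at the treatment, the possible-mediator criterion decides in polynomial time whether this happens for *some* distribution. We prove that deciding it for a *given* Gaussian distribution is $\Sigma_2^p$-complete. Hardness holds for one edge orientation in a CPDAG with two maximal cliques. It holds even when the covariances are polynomially bounded integers and the distribution is strongly faithful with an inverse-polynomial margin. Separating improvements of inverse-polynomial size from much smaller ones is complete for parallel access to NP, under the same conditions on the distribution. Unless the polynomial hierarchy collapses, no polynomial-time procedure can therefore make the criterion exact for the distribution at hand, even with a SAT oracle.

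## 1 INTRODUCTION

Observational data usually determine a causal graph only up to Markov equivalence. An analyst then reports the set of values that the effect of a treatment $X$ on an outcome $Y$ takes across the equivalent graphs. An expert who orients some edges may make this set smaller.

Anonymous (2027) calls such a strict reduction an *improvement of identifiability*, and defines it relative to a fixed, known distribution. For knowledge about edges at $X$, that paper gives a polynomial-time test based on *possible mediators*. If the possible mediators do not change, no distribution sees an improvement. If they change, at least one distribution does, though it need not be the analyst's.

Five variables show the difference. Take the undirected graph with maximal cliques $\{X,Y,A,B\}$ and $\{X,Y,C\}$, and suppose an expert asserts $X\to A$. This removes a possible mediator. Example 3.5 gives two Gaussian distributions, both faithful to the graph. The assertion eliminates an effect under one and eliminates nothing under the other.

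Three questions follow. How common is such a discrepancy? Can an efficient procedure that also reads the covariance matrix detect it? Does the task become easy if tiny improvements are ignored? We answer them for Gaussian distributions.

1. **Generic and exceptional distributions.** The graphical test is correct for almost all parameters (Proposition 3.1). However, the possible effects of a faithful distribution can encode any finite union of sets of subset sums of positive weights (Proposition 3.4).
2. **Exact improvement.** Deciding improvement is $\Sigma_2^p$-complete, even for one assertion and strongly faithful distributions with polynomially bounded integer covariances (Theorem 4.2). Without faithfulness, covariances in $\{-1,0,1,2,3\}$ suffice (Theorem 4.4).
3. **Visible improvement.** At inverse-polynomial resolution, on the regular instances defined below, the gap version of the problem is $\Theta_2^p$-complete. This hardness survives small perturbations of the covariance matrix (Theorem 4.5).

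Section 3 constructs the distributions, and Section 4 derives the lower bounds. Proofs are in the Appendix.

## 2 Setup

### 2.1 Notations

A CPDAG represents a Markov equivalence class of DAGs. An MPDAG $\mathcal G^*$ represents the subclass $[\mathcal G^*]$ that agrees with some edge orientations (Meek, 1995). It has $n$ nodes. The siblings of $X$ are the nodes joined to $X$ by an undirected edge.

*Local background knowledge* orients some edges between $X$ and its siblings. It is *valid* if a DAG in $[\mathcal G^*]$ agrees with it, and $\mathcal G'$ then denotes the resulting MPDAG. A path is *b-possibly causal* if the graph has no edge directed from a later node of the path to an earlier one. A sibling $Z$ is a *possible mediator* if such a path from $X$ to $Y$ starts with $X-Z$. These siblings form the set $PM(\mathcal G^*)$.

We use two standard facts. A chordal undirected graph is a CPDAG whose d-separations are its ordinary separations. In such a CPDAG, the possible parent sets of $X$ are exactly the cliques among its neighbours, including the empty set (Maathuis et al., 2009; Anonymous, 2027, Corollary 3.3).

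The class $\Sigma_2^p$ is NP with an NP oracle. The class $\Theta_2^p$ is polynomial time with one round of parallel NP queries. It contains NP and coNP.

### 2.2 Possible effects of a given Gaussian distribution

An *instance* consists of an MPDAG $\mathcal G^*$, distinct nodes $X$ and $Y\notin pa(X,\mathcal G^*)$, valid local knowledge, and a rational positive definite matrix $\Sigma$ such that $\mathcal N(0,\Sigma)$ is Markov to $\mathcal G^*$.

Let $\mathcal D$ be a DAG in which $X$ has parent set $S$. The effect $\beta(\mathcal D)$ is $0$ if $Y\in S$. Otherwise it is
$$\beta(\mathcal D)=\frac{\operatorname{Cov}(X,Y\mid S)}{\operatorname{Var}(X\mid S)}\tag{1}$$
(Maathuis et al., 2009). The law of $Y$ under $do(X=x)$ is $\mathcal N(\beta x,\operatorname{Var}(Y-\beta X))$, so two DAGs give the same interventional laws exactly when they give the same $\beta$.

Put $\mathcal E(\mathcal G)=\{\beta(\mathcal D):\mathcal D\in[\mathcal G]\}$. The problem IMPROVEMENT asks whether
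$$\mathcal E(\mathcal G')\subsetneq\mathcal E(\mathcal G^*).$$

**Definition 2.1 (Regular instance)** *An instance is **$c$-regular** if*

1. *$\Sigma$ has integer entries and its eigenvalues lie in $[n^{-c},n^c]$;*
2. *every partial correlation that d-separation does not force to vanish has absolute value at least $n^{-c}$.*

The second condition is strong faithfulness (Zhang & Spirtes, 2003). The first lets us recover $\Sigma$ *exactly* from polynomially many samples. With $M$ samples, each empirical second moment has variance at most $2n^{2c}/M$. By Chebyshev's inequality, rounding all of them to integers fails with probability at most $8n^{2c+2}/M$.

### 2.3 Related Work

IDA lists possible effects by enumerating parent sets (Maathuis et al., 2009), and Fang & He (2020) give a local version for MPDAGs. Guo & Perković (2021) list the distinct identification formulas in time $2^{|PM(\mathcal G^*)|}\operatorname{poly}(n)$. Distinct formulas may still agree at a given distribution.

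The closest work is Anonymous (2027). Its Theorem 4.3 states that $PM(\mathcal G')=PM(\mathcal G^*)$ implies $\mathcal E(\mathcal G')=\mathcal E(\mathcal G^*)$. Its Theorem 4.4 states that otherwise the inclusion is strict for some distribution, and the proof supplies a nondegenerate Gaussian one. Our lower bounds use neither theorem.

Known hardness results concern other questions. Counting the DAGs of an MPDAG is #P-complete (Wienöbst et al., 2021). With latent variables, finding all orientations implied by background knowledge is NP-hard (Wang & Zhou, 2026). Dörfler et al. (2024) study generic and numerical identifiability for a known mixed graph. We know of no earlier complexity classification of IMPROVEMENT.

Our reduction borrows two ideas. A two-quantifier subset-sum problem with binary integers is $\Sigma_2^p$-complete (Berman et al., 2002). Fractions with small prime denominators make subset sum strongly NP-hard (Wojtczak, 2018). We prove the combination that we need directly.

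## 3 Generic and Exceptional Distributions

### 3.1 The Generic Case

Parametrize the Gaussian model by the edge coefficients and positive error variances of one DAG in $[\mathcal G^*]$. The two theorems just quoted have a quick consequence.

**Proposition 3.1** *Fix $\mathcal G^*,X,Y$ and valid local knowledge. For Lebesgue-almost all Gaussian parameters, $\mathcal E(\mathcal G')\subsetneq\mathcal E(\mathcal G^*)$ if and only if $PM(\mathcal G')\ne PM(\mathcal G^*)$.*

A lower bound must therefore arrange exact coincidences between effects. The next construction does so without creating any extra conditional independence.

### 3.2 Block Models

**Definition 3.2 (Block model)** *Partition nodes $Z_i$ into blocks $K_1,\dots,K_b$. Let $N$ be a positive definite matrix that is block diagonal for this partition. Take independent $R\sim\mathcal N(0,2)$, $W\sim\mathcal N(0,1)$ and $\xi\sim\mathcal N(0,N)$, and set*
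$$X=R+W,\qquad Y=R-W,\qquad Z_i=W+\xi_i .$$
*The graph $\mathcal G^*$ is the chordal undirected graph with maximal cliques $K_t\cup\{X,Y\}$.*

Every $Z_i$ is a possible mediator, through the path $X-Z_i-Y$. Every assertion $X\to Z_i$ is valid and removes a possible mediator, so the graphical test always answers yes.

For a set $S$ of block nodes and distinct $i,j\notin S$, define
$$\tau(S)=\mathbf 1^\top N_{SS}^{-1}\mathbf 1,\qquad r_i(S)=1-N_{iS}N_{SS}^{-1}\mathbf 1,\qquad q_{ij}(S)=N_{ij}-N_{iS}N_{SS}^{-1}N_{Sj}.$$
Matrix products over an empty $S$ are zero. Call $N$ *$\mu$-positive* if its eigenvalues lie in $[\mu,1/\mu]$, all $r_i(S)\ge\mu$, and $q_{ij}(S)\ge\mu$ whenever $i,j$ share a block.

**Lemma 3.3** *A block model is Markov to $\mathcal G^*$ and has the following properties.*

*(a) With $g(\tau)=(1+2\tau)/(3+2\tau)$,*
$$\mathcal E(\mathcal G^*)=\{0\}\cup\{g(\tau(S)):S\text{ lies within one block}\}.$$
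*After asserting $X\to Z_0$, the same formula holds with $S$ restricted to sets that omit $Z_0$.*

*(b) If $N$ is $\mu$-positive, the eigenvalues of $\Sigma$ lie in $[\mu/(2n),\,3n/\mu]$. Every partial correlation not forced to vanish has absolute value at least $\mu^4/(6n)$.*

One choice of $N$ turns effects into subset sums. Give each $Z_i$ a weight $w_i>0$ and write $w(S)=\sum_{i\in S}w_i$. The *weight model* is the block model with $N=\mathbf 1\mathbf 1^\top+\operatorname{diag}(1/w_i)$ on each block.

**Proposition 3.4** *A weight model is faithful to $\mathcal G^*$. A parent set $S$ within one block has effect $h(w(S))$, where*
$$h(s)=\frac{1+3s}{3+5s}$$
*is positive and strictly increasing on $[0,\infty)$. If the weights are fractions with numerators and denominators at most $n^{O(1)}$, rescaling the $Z_i$ gives an $O(1)$-regular instance with the same effects.*

**Example 3.5** *Take blocks $\{A,B\}$ and $\{C\}$ with $w_A=w_B=1$. If $w_C=2$, the possible effects are $\{0,\frac13,\frac12,\frac7{13}\}$ both before and after asserting $X\to A$. If $w_C=3$, they are $\{0,\frac13,\frac12,\frac7{13},\frac59\}$, and the assertion eliminates $\frac7{13}$.*

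## 4 The Complexity of Identifiability Improvement

### 4.1 Exact Improvement

The effects eliminated by a single assertion can represent the solutions of a quantified formula.

**Theorem 4.1** *There are a constant $c$ and a polynomial-time algorithm with the following property. Given a 3-CNF formula $\varphi(x,y)$ with $L\ge1$ clauses, in which every variable occurs, it builds a $c$-regular instance on $O(L)$ nodes. The graph is a CPDAG with two maximal cliques, the knowledge is one assertion $X\to Z_0$, and*
$$|\mathcal E(\mathcal G^*)\setminus\mathcal E(\mathcal G')|=\#\{x:\varphi(x,\cdot)\text{ is unsatisfiable}\}.$$

Asking whether this number is positive gives the main result.

**Theorem 4.2** *IMPROVEMENT is $\Sigma_2^p$-complete. For some constant $c$, it remains $\Sigma_2^p$-hard on $c$-regular instances with one assertion $X\to Z_0$ and a CPDAG with two maximal cliques.*

Suppose the polynomial hierarchy does not collapse. Then no polynomial-time algorithm with a SAT oracle decides IMPROVEMENT. Moreover, neither answer always has a short, efficiently checkable certificate. This excludes any exact criterion whose witness is a path, a subgraph, or a polynomial-length list of regressions that can be verified in polynomial time.

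The same construction limits the possible savings over enumeration.

**Corollary 4.3** *On these instances, IMPROVEMENT is coNP-hard even when $X$ and $Y$ are the only neighbours of $Z_0$. Under the exponential time hypothesis, it cannot be decided in time $2^{o(|PM(\mathcal G^*)|)}\operatorname{poly}(n)$.*

Under that hypothesis, listing both effect sets by the method of Guo & Perković (2021) is optimal up to a constant factor in the exponent.

Anonymous (2027) requires only that the distribution be Markov to the graph. In that generality, a fixed alphabet of covariances is enough.

**Theorem 4.4** *For MPDAGs and Gaussian distributions that need not be faithful, IMPROVEMENT remains $\Sigma_2^p$-complete with one assertion and all entries of $\Sigma$ in $\{-1,0,1,2,3\}$.*

### 4.2 Improvement of Visible Size

An eliminated effect may lie very close to a surviving one. To discount such cases, define the *gain*
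$$\Delta=\max_{\theta\in\mathcal E(\mathcal G^*)}\ \min_{\theta'\in\mathcal E(\mathcal G')}|\theta-\theta'|.$$
Improvement means $\Delta>0$.

**Theorem 4.5**

*(a) Fix $c$. On $c$-regular instances, $\Delta$ can be computed to additive error $\varepsilon$ in time $\operatorname{poly}(n,1/\varepsilon)$ with one round of parallel NP queries.*

*(b) For every integer $d\ge1$ there is a constant $c$ for which the following task is $\Theta_2^p$-hard. Given a $c$-regular instance with a CPDAG and one assertion $X\to Z_0$, and a rational $\varepsilon\ge n^{-c}$, distinguish*
$$\Delta\ge\varepsilon\qquad\text{from}\qquad\Delta\le\varepsilon/n^d .$$
*On the hard instances, the same alternative holds for every Gaussian that is Markov to the graph and has covariance within spectral distance $n^{-c}$ of $\Sigma$.*

The gap problem in (b) is thus $\Theta_2^p$-complete as a promise problem. Its hard instances fill relatively open sets of distributions, so excluding a null set as in Proposition 3.1 does not remove them.

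## 5 Conclusion

For Gaussian models and local knowledge, improvement has three levels of difficulty. The generic question is decided in polynomial time by possible mediators. On regular instances, the gap question at inverse-polynomial resolution is $\Theta_2^p$-complete, and the exact question is $\Sigma_2^p$-complete.

Our faithful instances use at least two maximal cliques and an edge directed out of $X$. We have not determined the complexity for faithful distributions on a complete CPDAG, or for a single assertion directed into $X$.

## A Appendix

### A.1 Proof of Proposition 3.1

If the possible mediators agree, Theorem 4.3 of Anonymous (2027) applies to all parameters.

Otherwise, the Gaussian witness for its Theorem 4.4 gives a parameter point and a DAG $\mathcal D\in[\mathcal G^*]$ with $\beta(\mathcal D)\neq\beta(\mathcal D')$ for all $\mathcal D'\in[\mathcal G']$. By (1), each of these finitely many differences is a rational function of the parameters. None is identically zero, so almost everywhere none vanishes. ∎

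### A.2 Proof of Lemma 3.3

Since $W=(X-Y)/2$, the blocks are independent given $(X,Y)$. This is the Markov property for $\mathcal G^*$.

**(a)** Given $Z_S$, the variable $W$ has variance $v=1/(1+\tau(S))$ and remains independent of $R$. Hence (1) equals $(2-v)/(2+v)=g(\tau(S))$.

The possible parent sets are the subsets of the sets $K_t\cup\{Y\}$. Those containing $Y$ give effect $0$. The assertion discards exactly those containing $Z_0$, so $\{Y\}$ survives.

**(b)** Fix a conditioning set $C$. Let $S$ be its set of block nodes, and put $\tau=\tau(S)\le n/\mu$. For $i\notin S$, let
$$\zeta_i=\xi_i-N_{iS}N_{SS}^{-1}\xi_S .$$
These residuals are jointly independent of $(R,W,\xi_S)$. Substituting $\xi_S=Z_S-W\mathbf 1$ gives
$$Z_i=r_i(S)\,W+\zeta_i+N_{iS}N_{SS}^{-1}Z_S .$$
Therefore
$$\begin{aligned}
\operatorname{Cov}(Z_i,Z_j\mid C)&=r_i(S)\,r_j(S)\operatorname{Var}(W\mid C)+q_{ij}(S),\\
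\operatorname{Cov}(Z_i,X\mid C)&=r_i(S)\operatorname{Cov}(W,X\mid C),
\end{aligned}$$
and likewise with $Y$ in place of $X$. The term $q_{ij}(S)$ is zero across blocks and at least $\mu$ within a block. There are three cases.

1. Neither $X$ nor $Y$ lies in $C$. Then $\operatorname{Var}(W\mid C)=v=1/(1+\tau)$. The conditional covariances of $W$ with $X$ and $Y$ are $v$ and $-v$. Also $\operatorname{Cov}(X,Y\mid C)=2-v\ge1$.
2. Exactly one of them lies in $C$. Then $\operatorname{Var}(W\mid C)=v'=1/(3/2+\tau)$. Since $X-Y=2W$, the conditional covariance of $W$ with the other is $\pm2v'$.
3. Both lie in $C$. Then $\operatorname{Var}(W\mid C)=0$.

So a partial covariance vanishes exactly when its two nodes lie in different blocks and $X,Y\in C$. These are the separations of $\mathcal G^*$.

Since $v,v'\ge\mu/(2n)$, every other partial covariance has absolute value at least $\mu^3/(2n)$. All variances are at most $3/\mu$. This gives the bound on partial correlations and, through the trace, the upper eigenvalue bound.

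For the lower bound, take a unit vector $(x,y,z)$ and put $a=(x-y)/2$ and $a'=(x+y)/2$. The quadratic form of $\Sigma^{-1}$ at this vector is
$$a^2+\tfrac12a'^2+(z-a\mathbf 1)^\top N^{-1}(z-a\mathbf 1).$$
We have $a^2+a'^2\le\frac12$ and $\|z-a\mathbf 1\|^2\le2+2(n-2)a^2\le n$. The form is therefore at most $2n/\mu$. ∎

### A.3 Proof of Proposition 3.4

Within a block, write $\xi_i=U+e_i$, where the terms are independent, $\operatorname{Var}U=1$ and $\operatorname{Var}e_i=1/w_i$. Let $S$ lie in this block and put $s=w(S)$. Then
$$\mathbb E[U\mid\xi_S]=\frac{\sum_{j\in S}w_j\xi_j}{1+s},\qquad\operatorname{Var}(U\mid\xi_S)=\frac1{1+s}.$$
Thus $r_i(S)=q_{ij}(S)=1/(1+s)$ for $i,j$ in the block. Adding nodes of other blocks to $S$ does not change these values. The Sherman–Morrison formula gives $\tau(S)=s/(1+s)$, so $g(\tau(S))=h(s)$.

The eigenvalues of $N$ lie between $\min_i1/w_i$ and $n+\max_i1/w_i$. So $N$ is $\mu$-positive for some $\mu>0$, and Lemma 3.3(b) gives faithfulness.

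If $w_i=a_i/b_i$ with positive integers $a_i,b_i\le n^{O(1)}$, we can take $\mu=n^{-O(1)}$. The only entries of $\Sigma$ that may fail to be integers are $\operatorname{Var}Z_i=2+b_i/a_i$. Replacing each $Z_i$ by $a_iZ_i$ makes all entries integers. It preserves effects and partial correlations, and changes the eigenvalue bounds by polynomial factors. ∎

### A.4 Proof of Theorem 4.1

Let $x=(x_1,\dots,x_k)$. Repeating literals if needed, assume every clause has exactly three.

**Step 1: A sparse homogeneous system.** All unknowns take values in $\{0,1\}$. The *left* unknowns are $x_1,\dots,x_k$ and a new switch $x_0$.

Each clause receives six *right* unknowns: a copy $u_0$ of $x_0$, a copy of the variable in each of its three literals, and two slack unknowns $\sigma,\sigma'$. There are $m=6L$ right unknowns in total. The equation of the clause is
$$\sum_{\text{positive literals}}u\;+\sum_{\text{negative literals}}(u_0-u)\;-\;u_0-\sigma-\sigma'=0,$$
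where $u$ denotes the copy belonging to the literal.

For each variable of $\varphi$, and for $x_0$, list its copies. If it is a left unknown, put the unknown itself at the head of the list. Add an equation saying that each two consecutive entries have difference zero.

Write the resulting system as $F_j=0$ for $j=1,\dots,J$, where $J\le5L$. It has four properties.

1. With $x_0=1$ and $x$ fixed, it is solvable exactly when $\varphi(x,\cdot)$ is satisfiable. Indeed, the copies must agree, and a clause equation then says that the number of true literals is $1+\sigma+\sigma'$.
2. The absolute coefficients of each $F_j$ sum to at most $7$.
3. Each unknown occurs in at most three equations, with absolute coefficients summing to at most $4$.
4. Each left unknown occurs in exactly one equation, with coefficient $\pm1$. No equation contains two left unknowns.

**Step 2: Weights.** Let $p_1,\dots,p_J$ be the first $J$ primes above $7$. They are $O(L\log(2L))$. For integers $c_0,\dots,c_J$ with $|c_j|\le7$ for $j\ge1$,
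$$c_0+\sum_{j=1}^J\frac{c_j}{p_j}=0\quad\Longrightarrow\quad c_0=c_1=\dots=c_J=0.\tag{2}$$
To see this, multiply by $p_1\cdots p_J$ and reduce modulo each $p_j$.

For an unknown $u$, let
$$\delta(u)=\sum_j\frac{\text{coefficient of $u$ in }F_j}{p_j}.$$
By property 3, $|\delta(u)|\le4/11$, and its denominator is a product of at most three of the primes. Form the weight model with two blocks:

- $K_1$ contains $Z_0$, of weight $m-\delta(x_0)$, and nodes $Z_1,\dots,Z_k$, of weights $1-\delta(x_i)$.
- $K_2$ contains one node of weight $1+\delta(u)$ for each right unknown $u$, and $m+k$ padding nodes of weight $1$.

Since $k\le3L$, there are $\Theta(L)$ nodes. All weights exceed $1/2$ and have polynomially bounded numerators and denominators. Proposition 3.4 gives a $c$-regular instance for an absolute constant $c$. The knowledge is $X\to Z_0$.

**Step 3: The eliminated effects.** Identify a set $S\subseteq K_1$ with its indicator vector $(x_0,x)$. By property 4 and (2), distinct subsets of $K_1$ have distinct weights.

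A set $T\subseteq K_2$ specifies an assignment $\mathbf u$ of the right unknowns and a number $t$ of padding nodes. Writing $|\cdot|$ for the number of ones,
$$w(T)-w(S)=\bigl(|\mathbf u|+t-mx_0-|x|\bigr)+\sum_{j=1}^J\frac{F_j(x_0,x,\mathbf u)}{p_j}.$$

Suppose $x_0=1$. By property 2 and (2), this difference vanishes exactly when all $F_j=0$ and $t=m+|x|-|\mathbf u|$. That value of $t$ always lies in $[0,m+k]$, so it is available. By property 1, $w(S)$ is a subset sum of $K_2$ exactly when $\varphi(x,\cdot)$ is satisfiable.

By Lemma 3.3(a), only the values $h(w(S))$ with $x_0=1$ can be eliminated. These values are nonzero and pairwise distinct, and no other subset of $K_1$ produces them. Since $h$ is injective, such a value survives exactly when $w(S)$ is a subset sum of $K_2$. The eliminated effects therefore correspond bijectively to the $x$ for which $\varphi(x,\cdot)$ is unsatisfiable. ∎

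### A.5 Proofs of Theorem 4.2 and Corollary 4.3

Improvement holds exactly when
$$\exists\,\mathcal D\in[\mathcal G^*]\ \ \forall\,\mathcal D'\in[\mathcal G']:\quad\beta(\mathcal D)\ne\beta(\mathcal D').$$
Membership in either class is checked in polynomial time from acyclicity, the skeleton, the v-structures and the required orientations. Formula (1) is evaluated exactly by rational linear algebra. So the problem lies in $\Sigma_2^p$.

Given a 3-CNF formula $\varphi(x,y)$, deciding whether some $x$ makes $\varphi(x,\cdot)$ unsatisfiable is $\Sigma_2^p$-complete (Stockmeyer, 1976; Wrathall, 1976). Theorem 4.1 reduces this problem to IMPROVEMENT.

For the corollary, take $k=0$. Then $K_1=\{Z_0\}$, and improvement holds exactly when $\varphi$ is unsatisfiable. Also $|PM(\mathcal G^*)|\le n=O(L)$. Under the exponential time hypothesis, 3-SAT with $L$ clauses has no $2^{o(L)}$-time algorithm (Impagliazzo et al., 2001). ∎

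### A.6 Proof of Theorem 4.4

Take the weights $w_i=a_i/b_i$ from A.4 and let $Q=2\max_ib_i$, so that $Qw_i\ge b_i$. We obtain the weights $Qw_i$ by conditioning on additional parents of $X$.

Keep $X=R+W$ and $Y=R-W$. For $Z_i\in K_t$, set $Z_i=W+U_t+e_i$. Here $U_t$, $e_i$ and all further noise terms are independent standard normals. Attach two kinds of new observed nodes to $e_i$.

- A *single* is one node $e_i+\nu$. Observing it adds $1$ to the precision of $e_i$.
- A *group* consists of $b_i-1$ nodes $e_i+\gamma+\nu_j$ that share a fresh term $\gamma$. Observing it adds $(b_i-1)/b_i$ to the precision of $e_i$.

Choose $f_i\in\{0,\dots,b_i-1\}$ with $f_i\equiv-Qa_i\pmod{b_i}$. Then
$$f_i'=Qw_i-f_i\,\frac{b_i-1}{b_i}$$
is a positive integer. Attach $f_i$ groups and $f_i'-1$ singles to $e_i$.

Let $P$ be the set of all new nodes. It has polynomial size, and every covariance now lies in $\{-1,0,1,2,3\}$. The set $P$ is independent of $(R,W,U_1,U_2)$. Given $P$, the $e_i$ are independent with precisions $Qw_i$. Up to a shift of means, the conditional distribution given $P$ is thus the weight model with weights $Qw_i$.

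In particular, the joint distribution is Markov to the chordal graph with maximal cliques $K_t\cup P\cup\{X,Y\}$. Obtain $\mathcal G^*$ from this graph by adding the orientations $P\to X$. Its parent sets are $P\cup S$ with $S\subseteq K_t\cup\{Y\}$. The effect is $0$ if $Y\in S$, and $h(Qw(S))$ otherwise. Step 3 of A.4 now applies to the assertion $X\to Z_0$, and A.5 gives completeness. ∎

### A.7 Proof of Theorem 4.5

**(a)** Conditional variances lie between the extreme eigenvalues of $\Sigma$. By (1) and the Cauchy–Schwarz inequality, all effects lie in $[-n^c,n^c]$.

Cover this interval by disjoint cells of length $\varepsilon$. For each cell and each of the two MPDAGs, ask whether some represented DAG has its effect in that cell. These are parallel NP queries. Compute the gain from the midpoints of the occupied cells. Each effect moves by at most $\varepsilon/2$, so the gain changes by at most $\varepsilon$.

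**(b)** Given two graphs, deciding whether the vertex cover number of the first is at most that of the second is $\Theta_2^p$-complete (Spakowski & Vogel, 2000).

Pad both graphs with isolated vertices so that each has $\ell-1$ vertices, with $\ell\ge80$. Add one more isolated vertex $Z_0$ to the first. Call the results $H_1$ and $H_2$. The question becomes whether $\alpha(H_1)>\alpha(H_2)$, where $\alpha$ is the independence number.

**Step 1: Construction.** Put $\eta=\ell^{-(4d+6)}$. For integers $0\le s\le\ell$ and $0\le e\le\ell^2$, let
$$t(s,e)=s-\eta\bigl(s(s-1)+2e\bigr).$$
Since $3\ell^2\eta\le1/2$, the values at distinct pairs differ by at least $2\eta$. Use the following blocks.

- Each of $H_1,H_2$ gives one block on its vertex set, with $N=I+\eta A$. The matrix $A$ has zero diagonal, entry $2$ on edges, and entry $1$ on non-edges.
- Each pair $(s,e)$ with $s,e\ge1$ gives a one-node block with $N=1/t(s,e)$.

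There are $n\le\ell^4$ nodes. The knowledge is $X\to Z_0$.

In a graph block, $\|\eta A\|\le2\ell\eta\le1/2$. Hence $\|N_{SS}^{-1}\|\le2$ for $S$ in that block, and $\|N_{iS}\|\le2\eta\sqrt\ell$ for $i\notin S$. It follows that
$$r_i(S)\ge1-4\ell\eta\ge\tfrac12,\qquad q_{ij}(S)\ge\eta-8\ell\eta^2\ge\tfrac\eta2 .$$
In a one-node block, $r_i=1$ and $N\in[1/\ell,2]$. Thus $N$ is $(\eta/2)$-positive.

Rescale the graph nodes by the integer $1/\eta$, and each remaining block node by the integer $t(s,e)/\eta$. All covariances become integers. By Lemma 3.3(b), the instance is regular with a constant that depends only on $d$.

**Step 2: Types.** Give a subset $S$ of a graph block the *type* $(s,e)$ if it has $s$ vertices and spans $e$ edges. Give each one-node block the pair that defines it as its type.

Apply the identity $(I+B)^{-1}=I-B+B^2(I+B)^{-1}$ with $B=\eta A_{SS}$. Since $\mathbf 1^\top A_{SS}\mathbf 1=s(s-1)+2e$, we get
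$$|\tau(S)-t(s,e)|\le\rho:=8\ell^3\eta^2 .$$
For the one-node blocks the error is zero. All these values of $\tau$ lie in $[0,\ell+1]$, and on that interval
$$\frac1{4\ell^2}\le g'(\tau)=\frac4{(3+2\tau)^2}\le\frac12 .$$

**Step 3: The gap.** Suppose $\alpha(H_1)\le\alpha(H_2)$. Consider a discarded set of type $(s,e)$. If $e\ge1$, a one-node block has the same type. If $e=0$, an independent set of $H_2$ has the same type. Both survive the assertion, so $\Delta\le\frac12\cdot2\rho=\rho$.

Suppose $\alpha(H_1)>\alpha(H_2)$. Every maximum independent set of $H_1$ contains the isolated vertex $Z_0$. Hence the type $(\alpha(H_1),0)$ occurs before the assertion and not after it. A set of that type has $\tau$-value at distance at least $2\eta-2\rho\ge\eta$ from every surviving $\tau$-value. Its effect is also at least $1/3$ away from $0$. Hence $\Delta\ge\eta/(4\ell^2)$.

**Step 4: Perturbations.** Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $\Sigma$. For a parent set $S$ without $Y$, put $D=S\cup\{X\}$. The effect is a coordinate of $b=\Sigma_{DD}^{-1}\Sigma_{DY}$, and $\|b\|\le\Lambda/\lambda$.

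Replacing $\Sigma$ by $\Sigma+E$, with $\|E\|\le\lambda/2$, changes $b$ by
$$(\Sigma_{DD}+E_{DD})^{-1}(E_{DY}-E_{DD}\,b).$$
This vector has norm at most $2\|E\|(1+\Lambda/\lambda)/\lambda$. So for a large enough constant $c=c(d)$, the bound $\|E\|\le n^{-c}$ moves each effect by at most $\eta^2$. It moves $\Delta$ by at most $2\eta^2$.

Set $\varepsilon=\eta/(8\ell^2)$, and enlarge $c$ so that $\varepsilon\ge n^{-c}$ and the instance is $c$-regular. For all such perturbations:

- if $\alpha(H_1)>\alpha(H_2)$, then $\Delta\ge2\varepsilon-2\eta^2\ge\varepsilon$;
- otherwise, $\Delta\le10\ell^3\eta^2=80\ell^5\eta\,\varepsilon\le\varepsilon/\ell^{4d}\le\varepsilon/n^d$. ∎
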